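# The Price of Ambiguity in Discrete Optimization with Entropic Value-at-Risk: the Optimal Rate for $k$ Generalized Moments Is $k^{-4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far distributional information can reduce the conservatism of the robust Entropic Value-at-Risk model of Long and Qi. The costs are independent and lie in known intervals of length at most one. For each cost we know the exact expectations of the same $k\ge2$ test functions, fixed in advance. At risk level $\epsilon$, the worst-case overestimate of the robust model, over problems of all sizes, equals the minimax regret over all decision rules. We show that this quantity is at least $\ln(1/\epsilon)/(420k^4)$ for every choice of test functions, and we construct functions that attain this order. Power moments achieve only the rate $1/k$. The best combination of power, exponential and trigonometric moments achieves $1/k^2$, up to logarithmic factors.

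*Keywords:* distributionally robust optimization; discrete optimization; Entropic Value-at-Risk; moment problem; lower bound.

## 1. Introduction

A distributionally robust model guards against every distribution that is consistent with the available information. Its solution can therefore be suboptimal under the true distribution, however accurately the model is solved. Long and Qi [1] minimize the robust Entropic Value-at-Risk (EVaR) of independent costs over a discrete set, and they make the computational error arbitrarily small by solving a sequence of nominal problems. One motivation for their model is that it accepts richer information than supports alone, which makes it less conservative. We ask how quickly the conservatism can fall as information is added, and which information is best.

EVaR originates in the Bernstein approximation of Nemirovski and Shapiro [2], who evaluate it for several ambiguity sets. Ahmadi-Javid [3] develops it as a risk measure. For given values of the moments, extremal exponential moments are described by the theory of Chebyshev systems [4]. Light [5] uses higher moments to sharpen concentration inequalities, and Chen et al. [6] refine ambiguity sets with exponential moment constraints. Kong and Valiant [7] show that $k$ power moments determine a distribution on a bounded interval to within $O(1/k)$ in Wasserstein distance. That distance says little about EVaR: for fixed $\epsilon$, moving a small mass $p$ from a point mass at 0 to the point 1 raises EVaR by order $1/\ln(1/p)$. Estimation from samples, a different source of error, is studied in [8, 9]. We know of no earlier sharp rate for EVaR in terms of the number of moments, and of no lower bound that covers arbitrary test functions.

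In this paper, we show that the best possible loss with $k$ expectations per cost has order $\ln(1/\epsilon)/k^4$, for independent costs with ranges at most one and test functions fixed in advance. The lower bound holds for every decision rule, even a randomized one, already for shortest paths. The upper bound is attained by the model of [1] with a new ambiguity set, and it does not depend on the number of costs. The familiar ambiguity sets fall well short of this rate.

Section 2 sets up the model. Section 3 reduces the question to a single cost and gives the lower bound. Section 4 constructs the optimal test functions, and Section 5 compares them with standard types of information. Proofs are in the Appendix.

**Notations:** Boldface marks vectors and a tilde marks random quantities. We fix $\epsilon\in(0,1)$ and write $L=\ln(1/\epsilon)$. The point mass at $z$ is $\delta_z$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

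## 2. Model

Let $\mathcal X\subseteq\{0,1\}^n$ be nonempty, and let
$$\tilde c_i=a_i+b_i\tilde z_i,\qquad i=1,\dots,n.$$
The numbers $a_i\ge0$ and $b_i\in(0,1]$ are known. The $\tilde z_i$ are independent, with unknown distributions $\mathbb P_i$ on $[0,1]$. For a distribution $\mathbb P$ on $[0,1]$, put
$$C_{\mathbb P}(\alpha)=\alpha\ln \mathrm E_{\mathbb P}\left[e^{\tilde z/\alpha}\right],\qquad \alpha>0 .$$
This function is nonincreasing and takes values in $[0,1]$. The true EVaR of $\tilde{\boldsymbol c}'\boldsymbol x$ at level $1-\epsilon$ is
$$R(\boldsymbol x)=\inf_{\alpha>0}\left\{\sum_{i=1}^n\bigl(a_i+b_iC_{\mathbb P_i}(\alpha/b_i)\bigr)x_i+\alpha L\right\}.$$

Let $\mathcal F=\{f_1,\dots,f_k\}$ be a family of bounded measurable real functions on $[0,1]$, which we call *test functions*. The decision maker knows the $nk$ numbers $\mathrm E_{\mathbb P_i}[f_j(\tilde z_i)]$. We write $\mathbb Q\sim\mathbb P$ when two distributions on $[0,1]$ give the same expectation to every test function. By Proposition 1 of [1], the robust EVaR for this information is
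$$\bar R(\boldsymbol x)=\inf_{\alpha>0}\left\{\sum_{i=1}^n\Bigl(a_i+b_i\sup_{\mathbb Q\sim\mathbb P_i}C_{\mathbb Q}(\alpha/b_i)\Bigr)x_i+\alpha L\right\}.$$

**Definition 1.** *The price of ambiguity $\Gamma_\epsilon(\mathcal F)$ is the supremum of $\bar R(\boldsymbol x)-R(\boldsymbol x)$ over all instances, of any size $n$, and all $\boldsymbol x\in\mathcal X$.*

*A decision rule maps the known data to a possibly random $\hat{\boldsymbol x}\in\mathcal X$. Its regret is the expectation of $R(\hat{\boldsymbol x})-\min_{\boldsymbol x\in\mathcal X}R(\boldsymbol x)$. The minimax regret $\mathrm{Reg}_\epsilon(\mathcal F)$ is the infimum, over rules, of the supremum of the regret over all instances.*

**Remark 1** The same test functions are used for every cost. They are chosen before any expectation is observed, and the expectations are exact. We make no claim about adaptive choices, sampling error, or the time needed to evaluate $\bar R$.

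## 3. Bounding procedure

Both quantities in Definition 1 are governed by the horizontal distance between the curves $C_{\mathbb P}$ and $C_{\mathbb Q}$. Define
$$\gamma(\mathcal F)=\inf\bigl\{\eta>0:\ C_{\mathbb Q}(\alpha+\eta)\le C_{\mathbb P}(\alpha)\ \text{ for all }\alpha>0\text{ and all }\mathbb Q\sim\mathbb P\bigr\},\tag{1}$$
with $\inf\emptyset=\infty$. The root $\alpha$ of $C_{\mathbb P}(\alpha)=t$ is the riskiness index of Aumann and Serrano [10] for the gamble $t-\tilde z$. Thus $\gamma(\mathcal F)$ measures how well $\mathcal F$ determines that index for all targets $t$.

**Proposition 1.** *For every $\mathcal F$ and every $\epsilon\in(0,1)$,*
$$\Gamma_\epsilon(\mathcal F)=\mathrm{Reg}_\epsilon(\mathcal F)=\gamma(\mathcal F)\,L .$$
*The values are unchanged if only shortest path problems on parallel paths are allowed. If $\gamma(\mathcal F)$ is finite, then*
$$R(\boldsymbol x)\le\bar R(\boldsymbol x)\le R(\boldsymbol x)+\gamma(\mathcal F)\,L\max_i b_ix_i .\tag{2}$$

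In particular, minimizing the robust EVaR is minimax optimal. Inequality (2) also turns the guarantee of [1] into one under the true distribution.

**Corollary 1.** *Suppose that $\gamma(\mathcal F)$ is finite and that $\bar R(\hat{\boldsymbol x})\le(1+\beta)\min_{\mathcal X}\bar R$, as for the solution computed in [1]. Then*
$$R(\hat{\boldsymbol x})\le(1+\beta)\Bigl(\min_{\mathcal X}R+\gamma(\mathcal F)L\Bigr).$$
*If also $b_i\le\rho a_i$ for all $i$, then $R(\hat{\boldsymbol x})\le(1+\beta)(1+\rho\gamma(\mathcal F)L)\min_{\mathcal X}R$.*

To bound $\gamma(\mathcal F)$ we use the functions
$$u_\theta(s)=\frac{e^{\theta s}-1}{\theta}=\int_0^se^{\theta r}\,dr,\qquad\theta>0,$$
which are nondecreasing in $\theta$ for every real $s$. Let $V(\mathcal F)$ be the linear span of $\mathcal F$ and the constants.

**Proposition 2.**

*(a) Let $\eta>0$ and write $\theta'=\theta/(1+\eta\theta)$. Suppose that for all $\theta>0$ and $t\in[0,1]$, some $g\in V(\mathcal F)$ satisfies*
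$$u_{\theta'}(z-t)\le g(z)\le u_\theta(z-t),\qquad z\in[0,1].\tag{3}$$
*Then $\gamma(\mathcal F)\le\eta$. A smooth $g$ satisfies (3) if $g(t)=0$, $g'(t)=1$, $g'>0$ and $\theta'\le(\ln g')'\le\theta$ on $[0,1]$.*

*(b) Let $t\in[0,1]$ and $0<\theta_1<\theta_2$. Suppose that two finite nonnegative measures $\nu^+,\nu^-$ on $[0,1]$ give the same integral to $f-f(t)$ for every $f\in\mathcal F$, and that*
$$\int u_{\theta_1}(z-t)\,d\nu^+>\int u_{\theta_2}(z-t)\,d\nu^- .$$
*Then $\gamma(\mathcal F)\ge1/\theta_1-1/\theta_2$.*

*(c) Let $\nu\neq0$ be a finite signed measure on $[1/2,1]$, with positive and negative parts $\nu^\pm$, such that $\int(f-f(0))\,d\nu=0$ for every $f\in\mathcal F$. If $\int e^{\theta z}d\nu^-\le\frac15\int e^{\theta z}d\nu^+$ for some $\theta\ge2$, then $\gamma(\mathcal F)\ge1/(\theta(\theta+1))$.*

The last assertion of part (a) is Pratt's comparison of risk aversion [11]. Our lower bound combines part (c) with the null space argument that is standard in the theory of widths [12].

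**Proposition 3.** *Every family $\mathcal F$ of $k\ge1$ test functions satisfies*
$$\gamma(\mathcal F)\ge\frac1{420\,k^4}.$$

The exponent arises in two steps. Any $k$ test functions leave some exponential moment, with rate $\theta$ of order $k^2$, uncertain by a constant factor. Such a factor amounts to changing $\theta$ by about one, which changes $\alpha=1/\theta$ by about $\theta^{-2}$.

## 4. Guidelines for Selecting Test Functions

We now match Proposition 3. The first step is to approximate many exponentials, in relative error, from a space of small dimension. It rests on the fact that equally spaced Gaussians have a nearly constant sum, as in the work of Maz'ya and Schmidt [13]. Put
$$\omega(K)=\begin{cases}\sqrt{\ln(e/K)},&0<K\le1,\\ K^{-1/2},&K\ge1.\end{cases}$$

**Proposition 4.** *Let $S\ge1$ and $e^{-S}\le K\le S$. There is a linear space $U(S,K)$ of continuous functions on $[0,S]$, of dimension at most $18\sqrt S\,\omega(K)$, with the following property. For every $\tau\in[0,8]$, some positive $\phi\in U(S,K)$ satisfies $|\ln\phi(y)-\tau y|\le K$ on $[0,S]$.*

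The corridor (3) is narrow near the target $t$ and widens away from it. This calls for short cells near $t$ and longer cells farther away. However, $t$ is unknown when the test functions are chosen, and we cannot afford short cells everywhere.

We therefore let one function serve many cells, by repeating it periodically with exponentially growing weights. The growth is slow enough that the unwanted copies on the right are negligible, and fast enough that those on the left are negligible too. Exponential damping controls aliasing in a similar way in numerical transform inversion [14].

**Proposition 5.** *Let $T\ge1$ and $0<\kappa\le1$. There is a linear space $W(T,\kappa)$ of bounded piecewise continuous functions on $[0,T]$, of dimension*
$$O\Bigl(\kappa^{-1/2}\min\{(\kappa T)^{3/8},(\kappa T)^{1/8}\}+\ln(2/\kappa)\Bigr),$$
*with the following property. For all $\tau\in[3,8]$ and $y_0\in[0,T]$, some $w\in W(T,\kappa)$ satisfies, for all $y=y_0+s\in[0,T]$,*
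$$|\ln w(y)-\tau s|\le\kappa(1+s)\quad\text{if }s\ge0,\qquad |w(y)-e^{\tau s}|\le\kappa e^{s}\quad\text{if }s\le0 .\tag{4}$$

**Construction of Test Functions**

**Input:** $\eta\in(0,1/4]$.

1. Take $e^{z/\eta}$ and $z,z^2,\dots,z^d$, where $d\ge2$ is the least integer with $4^d/(d+1)!\le e^{-8}\eta$.
2. For each $T=1,2,4,\dots$ with $T\le1/(4\eta)$, take $e^{Tz}$ and the functions
$$z\mapsto\int_0^{Tz}u_1(Tz-r)\,w(r)\,dr,$$
where $w$ runs over a basis of $W(T,e^{-11}\eta T)$.

**Output:** the resulting family $\mathcal F_\eta$.

**Proposition 6.** *The family $\mathcal F_\eta$ consists of $O(\eta^{-1/4})$ continuously differentiable functions, and $\gamma(\mathcal F_\eta)\le\eta$.*

This gives our main result.

**Corollary 2.** *In the model of Section 2, for all $k\ge2$ and $\epsilon\in(0,1)$,*
$$\inf_{|\mathcal F|\le k}\Gamma_\epsilon(\mathcal F)=\inf_{|\mathcal F|\le k}\mathrm{Reg}_\epsilon(\mathcal F)=\Theta\left(\frac{\ln(1/\epsilon)}{k^4}\right).$$
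*For each $k$, one family attains this order for all $\epsilon$ simultaneously.*

## 5. Standard information sets

**Mean and support.** The example in Section 5 of [1] has $\mathcal F=\{z\}$. The distributions $\mathbb P=\delta_{1/2}$ and $\mathbb Q=(\delta_0+\delta_1)/2$ have the same mean, and $C_{\mathbb Q}>1/2=C_{\mathbb P}$ everywhere. Hence $\gamma(\mathcal F)=\infty$, and no bound independent of $n$ exists.

**Power moments.** Adding the variance makes the price finite, but further moments reduce it slowly.

**Proposition 7.** *For $k\ge2$,*
$$\frac{0.29}{k}\le\gamma(\{z,z^2,\dots,z^k\})\le\frac1{k-1}.$$
*More generally, suppose that $[0,1]$ is divided into finitely many intervals, and that on the $j$th of them all members of $\mathcal F$ are polynomials of degree at most $d_j\ge1$. Then $\gamma(\mathcal F)\ge0.29/\sum_jd_j$.*

Thus histograms, absolute deviations about fixed points and partial moments of bounded order cannot improve on the rate $1/k$.

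**Exponential moments.** When the distributions are known, the nominal problems in [1] use each cost only through its exponential moments at the break points. We call $\mathcal F$ a family *of exponential type* if $V(\mathcal F)$ is the real solution space of a homogeneous linear differential equation with real constant coefficients. Any combination of the first few powers, exponentials, and sine–cosine pairs is of this type.

**Proposition 8.** *Let $k\ge2$. Every family of exponential type with at most $k$ members has $\gamma(\mathcal F)=\Omega(k^{-2}\ln^{-4}k)$. Some such family, consisting of powers and real exponentials, has $\gamma(\mathcal F)=O(k^{-2}\ln^2k)$.*

Table 1 collects the rates. We have not determined the best constants, or the exact logarithmic factor in Proposition 8.

| Information on each cost, besides its support | Price of ambiguity divided by $\ln(1/\epsilon)$ |
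|---|---|
| Mean | $\infty$ |
| First $k\ge2$ power moments | $\Theta(k^{-1})$ |
| Best $k$ functions of exponential type | $k^{-2}$, up to logarithmic factors |
| Best $k$ test functions | $\Theta(k^{-4})$ |

Table 1: The price of ambiguity, which equals the minimax regret.

## Reference

[1] D. Z. Long, J. Qi, Distributionally robust discrete optimization with Entropic Value-at-Risk, Operations Research Letters 42 (8) (2014) 532–538.

[2] A. Nemirovski, A. Shapiro, Convex approximations of chance constrained programs, SIAM Journal on Optimization 17 (4) (2006) 969–996.

[3] A. Ahmadi-Javid, Entropic Value-at-Risk: A new coherent risk measure, Journal of Optimization Theory and Applications 155 (3) (2012) 1105–1123.

[4] S. Karlin, W. J. Studden, Tchebycheff Systems: With Applications in Analysis and Statistics, Interscience, 1966.

[5] B. Light, Concentration inequalities using higher moments information, arXiv preprint, 2020.

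[6] Z. Chen, M. Sim, H. Xu, Distributionally robust optimization with infinitely constrained ambiguity sets, Operations Research 67 (5) (2019) 1328–1344.

[7] W. Kong, G. Valiant, Spectrum estimation from samples, Annals of Statistics 45 (5) (2017) 2218–2247.

[8] U. Sadana, E. Delage, A. Georghiou, Mitigating optimistic bias in entropic risk estimation and optimization, arXiv:2409.19926, 2024.

[9] Y. Li, Sample average approximation for distributionally robust optimization with $\phi$-divergences, arXiv:2604.10855, 2026.

[10] R. J. Aumann, R. Serrano, An economic index of riskiness, Journal of Political Economy 116 (5) (2008) 810–836.

[11] J. W. Pratt, Risk aversion in the small and in the large, Econometrica 32 (1964) 122–136.

[12] A. Pinkus, $n$-Widths in Approximation Theory, Springer, 1985.

[13] V. Maz'ya, G. Schmidt, On approximate approximations using Gaussian kernels, IMA Journal of Numerical Analysis 16 (1996) 13–29.

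[14] J. Abate, W. Whitt, The Fourier-series method for inverting transforms of probability distributions, Queueing Systems 10 (1992) 5–88.

## Appendix

### Proof of Proposition 1

Write $\gamma=\gamma(\mathcal F)$. Since each $C_{\mathbb Q}$ is nonincreasing, the condition in (1) holds for every $\eta>\gamma$.

*Upper bounds.* Let $\eta>\gamma$ and $b=\max_ib_ix_i$. If $x_i=1$ and $\mathbb Q\sim\mathbb P_i$, then
$$C_{\mathbb Q}\bigl((\alpha+\eta b)/b_i\bigr)\le C_{\mathbb Q}(\alpha/b_i+\eta)\le C_{\mathbb P_i}(\alpha/b_i).$$
So the expression defining $\bar R$, evaluated at $\alpha+\eta b$, exceeds the expression defining $R$, evaluated at $\alpha$, by at most $\eta bL$. As $R\le\bar R$ is clear, this proves (2) and $\Gamma_\epsilon\le\gamma L$. If $\hat{\boldsymbol x}$ minimizes $\bar R$ and $\boldsymbol x^*$ minimizes $R$, then
$$R(\hat{\boldsymbol x})\le\bar R(\hat{\boldsymbol x})\le\bar R(\boldsymbol x^*)\le R(\boldsymbol x^*)+\gamma L.$$
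Hence $\mathrm{Reg}_\epsilon\le\gamma L$.

*Lower bounds.* Let $0<\eta<\gamma$. There are $\alpha>0$ and $\mathbb Q\sim\mathbb P$ with $C_{\mathbb Q}(\alpha+\eta)>t$, where $t=C_{\mathbb P}(\alpha)$. We use the Gibbs variational formula
$$C_{\mathbb Q}(\alpha')=\max_{\mathbb H}\bigl\{\mathrm E_{\mathbb H}[\tilde z]-\alpha'D(\mathbb H\|\mathbb Q)\bigr\},\tag{5}$$
where $D$ denotes relative entropy. Let $\mathbb H$ attain the maximum for $\alpha'=\alpha+\eta$. Then
$$\ell:=\frac{\mathrm E_{\mathbb H}[\tilde z]-t}{\alpha+\eta}>D(\mathbb H\|\mathbb Q)\ge0 .$$
Choose an integer $N\ge L/\ell$ and set $p=L/(N\ell)$. Let $\mathbb P_p=(1-p)\delta_t+p\mathbb P$, and define $\mathbb Q_p$ and $\mathbb H_p$ in the same way. Then $\mathbb Q_p\sim\mathbb P_p$ and $C_{\mathbb P_p}(\alpha)=t$. Joint convexity of $D$ gives $D(\mathbb H_p\|\mathbb Q_p)\le p\ell=L/N$.

Consider a path of $N$ arcs with $a_i=0$ and $b_i=1$. If all its arcs have distribution $\mathbb P_p$, its EVaR is at most $Nt+\alpha L$. If all have distribution $\mathbb Q_p$, then (5) gives, for every $\alpha'>0$,
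$$NC_{\mathbb Q_p}(\alpha')+\alpha'L\ge N\,\mathrm E_{\mathbb H_p}[\tilde z]=Nt+(\alpha+\eta)L .$$
The two EVaR values differ by at least $\eta L$, so $\Gamma_\epsilon\ge\eta L$.

Now take $M$ such paths in parallel. Give one of them the distribution $\mathbb P_p$ and the others $\mathbb Q_p$. The known data do not depend on which path is the exception. Any rule selects some path with probability at most $1/M$, and making that path the exception gives regret at least $(1-1/M)\eta L$. Let $M\to\infty$ and $\eta\uparrow\gamma$. □

### Proof of Corollary 1

Let $\boldsymbol x^*$ minimize $R$. Then $R(\hat{\boldsymbol x})\le\bar R(\hat{\boldsymbol x})\le(1+\beta)\bar R(\boldsymbol x^*)$, and we apply (2) to $\boldsymbol x^*$. For the second claim, use $\max_ib_ix_i^*\le\rho\,\boldsymbol a'\boldsymbol x^*\le\rho R(\boldsymbol x^*)$. □

### Proof of Proposition 2

(a) Let $\mathbb Q\sim\mathbb P$ and $\alpha>0$. Take $\theta=1/\alpha$ and $t=C_{\mathbb P}(\alpha)$, so that $1/\theta'=\alpha+\eta$. Then
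$$\mathrm E_{\mathbb Q}[u_{\theta'}(\tilde z-t)]\le\mathrm E_{\mathbb Q}[g]=\mathrm E_{\mathbb P}[g]\le\mathrm E_{\mathbb P}[u_\theta(\tilde z-t)]=0.$$
This says that $C_{\mathbb Q}(\alpha+\eta)\le t$.

For the last assertion, we have $e^{\theta's}\le g'(t+s)\le e^{\theta s}$ when $s\ge0$, and the reverse inequalities when $s\le0$. Integrating from $0$ to $s$ gives (3).

(b) For small $p>0$, let $\mathbb P^\pm=(1-p\,\nu^\pm([0,1]))\delta_t+p\,\nu^\pm$. These are distributions with $\mathbb P^+\sim\mathbb P^-$. For fixed $\sigma>0$,
$$C_{\mathbb P^\pm}(1/\sigma)=t+\frac1\sigma\ln\Bigl(1+p\sigma\int u_\sigma(z-t)\,d\nu^\pm\Bigr)=t+p\int u_\sigma(z-t)\,d\nu^\pm+o(p).$$
Hence $C_{\mathbb P^+}(1/\theta_1)>C_{\mathbb P^-}(1/\theta_2)$ for small $p$. The condition in (1) therefore fails for $\eta=1/\theta_1-1/\theta_2$ and for every smaller $\eta$.

(c) On $[1/2,1]$ we have $\theta u_\theta(z)\ge(1-e^{-1})e^{\theta z}$ and $\theta u_{\theta+1}(z)\le e\cdot e^{\theta z}$. The hypotheses force $\nu^+\ne0$, and $e/5<1-e^{-1}$. So (b) applies with $t=0$, $\theta_1=\theta$ and $\theta_2=\theta+1$. □

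### Proof of Proposition 3

Let $z_j=\frac12+\frac j{2k}$ for $j=0,\dots,k$. The $k$ equations
$$\sum_{j=0}^kv_j\bigl(f(z_j)-f(0)\bigr)=0,\qquad f\in\mathcal F,$$
have a nonzero solution $\boldsymbol v$. Let the index $i$ maximize $|v_i|\exp(10k^2z_i^2)$, and change the sign of $\boldsymbol v$ if necessary so that $v_i>0$. Put $\theta=20k^2z_i\in[10k^2,20k^2]$. For every $j$,
$$|v_j|e^{\theta z_j}\le v_i\,e^{10k^2(z_i^2-z_j^2)+\theta z_j}=v_ie^{\theta z_i}e^{-10k^2(z_j-z_i)^2}=v_ie^{\theta z_i}e^{-2.5(j-i)^2}.$$
Since $2\sum_{m\ge1}e^{-2.5m^2}<1/5$, Proposition 2(c) applies to $\nu=\sum_jv_j\delta_{z_j}$. It gives
$$\gamma(\mathcal F)\ge\frac1{20k^2(20k^2+1)}\ge\frac1{420k^4}.\qquad\square$$

### Proof of Proposition 4

Write $\omega=\omega(K)$ and $h=\sqrt S/\omega$, and note that $h\le S$. Let $J$ be the set of integers $j$ with $jh\in[-4S,13S]$. Define $U(S,K)$ as the span of
$$G_j(y)=\exp\bigl(-(y-jh)^2/(2S)\bigr),\qquad j\in J.$$
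Its dimension is at most $17S/h+1\le18\sqrt S\,\omega$. Completing the square gives
$$e^{\tau jh-\tau^2S/2}\,G_j(y)=e^{\tau y}\,G_j(y+\tau S).$$
So the space contains $e^{\tau y}H(y+\tau S)$, where $H=\sum_{j\in J}G_j$. It suffices to find a constant $A>0$ with $|\ln(H/A)|\le K$ on $[0,9S]$.

Suppose first that $K\ge1$. The nearest grid point gives $H\ge e^{-h^2/(8S)}=e^{-K/8}$. Comparison with an integral gives $H\le1+\sqrt{2\pi}\,\omega<4$. Hence $A=2$ works.

Suppose now that $K\le1$, and let $A=\sqrt{2\pi}\,\omega$. Poisson summation gives
$$\frac1A\sum_{j\in\mathbb Z}G_j(v)=1+2\sum_{m\ge1}(K/e)^{2\pi^2m^2}\cos(2\pi mv/h),$$
which is within $K/10$ of 1. For $v\in[0,9S]$, the centers with $j\notin J$ are more than $4S$ away from $v$. Since $h\le S$, these terms sum to at most
$$\frac1h\int_{|r|\ge3S}e^{-r^2/(2S)}\,dr\le Ae^{-9S/2}\le AK/10 .$$
Thus $|H/A-1|\le K/5$, which gives $|\ln(H/A)|\le K$. □

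### Proof of Proposition 5

*Cells.* Let $S_0$ be the least power of two with $S_0\ge\ln(14/\kappa)$, and let $S_i=2^iS_0$. A cell of length $S$ is an interval $[jS,(j+1)S)$ with $j\in\mathbb Z$. Given $y_0$, write $s=y-y_0$ and put
$$q_i=S_i\bigl(\lfloor y_0/S_i\rfloor+2\bigr),\qquad\text{so that}\qquad S_i<q_i-y_0\le2S_i .$$
We use two kinds of cells.

- The interval $[q_0-3S_0,q_0)$ consists of three *inner* cells of length $S_0$. It contains $\{|s|\le S_0\}$ and lies in $\{|s|\le2S_0\}$. These cells get tolerance $K=\kappa/4$.
- For $i\ge0$, the interval $[q_i,q_{i+1})$ consists of one or two *outer* cells of length $S_i$. On them $S_i<s<4S_i$. These cells get tolerance $K=\kappa S_i/2$.

We discard the outer cells that miss $[0,T]$. The remaining ones have $S_i<T$. Every cell satisfies $e^{-S}\le K\le S$.

*A first approximation.* For each cell $I$, translate and scale the function from Proposition 4 to obtain $\phi_I$ with $|\ln\phi_I(y)-\tau s|\le K$ on $I$. Set $\phi_I=0$ outside $I$, and let $w_0=\sum_I\phi_I$. On $[0,T]$,
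$$|\ln w_0-\tau s|\le\frac\kappa4+\frac{\kappa s}2\quad(s\ge0),\qquad|w_0-e^{\tau s}|\le\frac\kappa2e^s\quad(s\le0).\tag{6}$$
The first bound is immediate. The second holds on the inner cells because $e^{\kappa/4}-1\le\kappa/2$. To their left it holds because $w_0=0$ and $e^{\tau s}\le e^{-2S_0}e^s$.

*Periodic repetition.* For a cell $I$ of length $S$, define
$$\Phi_I(y)=\sum_{m\in\mathbb Z}e^{60mS}\phi_I(y-30mS),\qquad\text{and let}\qquad w=\sum_I\Phi_I .$$
The terms of $\Phi_I$ have disjoint supports. Suppose that the term with index $m\ne0$ is nonzero at $y$, and put $s'=s-30mS$. Then $|s'|\le4S$ and $|s|\ge26S$. The term is at most
$$e^{2(s-s')}e^{K+\tau s'}\le e^{2s+25S}\le e^{-S}e^{2s+|s|}.$$
Moreover,
$$\sum_Ie^{-|I|}\le3e^{-S_0}+2\sum_{i\ge0}e^{-S_i}\le7e^{-S_0}\le\kappa/2 .$$
Therefore $0\le w-w_0\le\frac\kappa2e^{2s+|s|}$. The right side is at most $\frac\kappa2e^{\tau s}$ for $s\ge0$, and it equals $\frac\kappa2e^s$ for $s\le0$. Together with (6), this proves (4).

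*Dimension.* Translating $\phi_I$ by $30S$ only multiplies $\Phi_I$ by a constant. Hence, for a given pair $(S,K)$, all the functions $\Phi_I$ lie in one space of dimension at most $30\dim U(S,K)$, whatever $y_0$ and $\tau$ are. Let $W(T,\kappa)$ be the sum of these spaces, restricted to $[0,T]$, over the inner pair $(S_0,\kappa/4)$ and the outer pairs $(S_i,\kappa S_i/2)$ with $S_i<T$.

The inner pair contributes $O(\ln(2/\kappa))$ to the dimension. An outer pair contributes
$$O\bigl(\sqrt{S_i}\,\omega(\kappa S_i/2)\bigr)=O\bigl(\kappa^{-1/2}\min\{(\kappa S_i)^{3/8},1\}\bigr).$$
If $\kappa T\le1$, the sum over $i$ is $O(\kappa^{-1/2}(\kappa T)^{3/8})$. Otherwise it is $O(\kappa^{-1/2}(1+\ln(\kappa T)))=O(\kappa^{-1/2}(\kappa T)^{1/8})$. □

### Proof of Proposition 6

*Size.* The functions are continuously differentiable, since $u_1(0)=0$ and each $w$ is bounded. Step 1 uses $O(\ln(1/\eta))$ of them. In Step 2, put $\zeta=\eta T^2$, so that $(\eta T)^{-1/2}=\eta^{-1/4}\zeta^{-1/4}$. By Proposition 5, the value $T$ contributes
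$$O\bigl(\eta^{-1/4}\min\{\zeta^{1/8},\zeta^{-1/8}\}+\ln(1/\eta)\bigr)$$
functions. The values of $\zeta$ form a geometric progression with ratio 4. The total is therefore $O(\eta^{-1/4}+\ln^2(1/\eta))=O(\eta^{-1/4})$.

It remains to verify (3) for all $\theta$ and $t$. Note that
$$\theta-\theta'\ge\eta\theta^2/2\qquad\text{whenever }\theta\le1/\eta .\tag{7}$$

*Case 1: $\theta\ge1/\eta$.* Here $\theta'<1/\eta\le\theta$, so $g(z)=u_{1/\eta}(z-t)$ works.

*Case 2: $\theta\le4$.* For $|s|\le1$ and $0<\sigma\le4$,
$$\partial_\sigma u_\sigma(s)=\int_0^sre^{\sigma r}dr\ge e^{-4}s^2/2 .$$
Take $\sigma=(\theta+\theta')/2$. By (7), $u_\sigma(s)$ is at distance at least $e^{-4}\eta\theta^2s^2/8$ from both $u_{\theta'}(s)$ and $u_\theta(s)$. The Taylor polynomial of $u_\sigma$ of degree $d$ at 0 has error at most $e^44^{d-2}\theta^2s^2/(d+1)!$. By the choice of $d$, this does not exceed that distance. So the polynomial, evaluated at $s=z-t$, satisfies (3).

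*Case 3: $4<\theta<1/\eta$.* Let $T$ be the power of two with $4T\le\theta<8T$. It occurs in Step 2. Put
$$\Delta=4\eta T\le1,\qquad\tau=\theta/T-\Delta\in[3,8],\qquad\kappa=e^{-11}\eta T\le e^{-9}\Delta/14 .$$
By (7), $\theta'/T\le\tau-\Delta$. Take $w\in W(T,\kappa)$ satisfying (4) for this $\tau$ and for $y_0=Tt$. For $y_0+s\in[0,T]$, define
$$G(s)=u_1(s)+(\tau-1)\int_0^su_1(s-r)\,w(y_0+r)\,dr .$$
Let $g(z)=G(T(z-t))/T$. This function belongs to $V(\mathcal F_\eta)$, because moving the lower limit of the integral in Step 2 from $0$ to $y_0$ changes it only by a combination of $1$ and $e^{Tz}$. Since $u_\sigma(z-t)=u_{\sigma/T}(T(z-t))/T$, it suffices to show that
$$u_{\tau-\Delta}(s)\le G(s)\le u_{\tau+\Delta}(s).\tag{8}$$
We compare $G$ with the identity
$$u_\sigma(s)=u_1(s)+(\sigma-1)\int_0^su_1(s-r)\,e^{\sigma r}\,dr .\tag{9}$$
It holds because both sides solve $f''-f'=(\sigma-1)e^{\sigma s}$ with $f(0)=0$ and $f'(0)=1$.

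Let $s\ge0$. We have $\tau-1\le7$ and $1-\Delta/7\le e^{-\kappa}\le e^\kappa\le1+\Delta/7$. So (4) gives, for $r\in[0,s]$,
$$(\tau-\Delta-1)e^{(\tau-\Delta)r}\le(\tau-1)\,w(y_0+r)\le(\tau+\Delta-1)e^{(\tau+\Delta)r}.$$
As $u_1(s-r)\ge0$, (8) follows from (9).

Let $s\le0$. For $r\in[s,0]$ we have $|u_1(s-r)|\le\min\{1,|s|\}$. By (4) and (9),
$$|G(s)-u_\tau(s)|\le7\kappa\min\{1,|s|\}\int_s^0e^r\,dr\le7\kappa\min\{1,s^2\}.$$
On the other hand, for $0<\sigma\le9$,
$$\partial_\sigma u_\sigma(s)=\int_0^{|s|}re^{-\sigma r}dr\ge\tfrac12e^{-9}\min\{1,s^2\}.$$
Since $7\kappa\le e^{-9}\Delta/2$, (8) follows again.

Proposition 2(a) now gives $\gamma(\mathcal F_\eta)\le\eta$. □

### Proof of Corollary 2

By Propositions 1 and 3, it remains to find a family of at most $k$ functions with $\gamma=O(k^{-4})$. Let $A$ be a constant with $|\mathcal F_\eta|\le A\eta^{-1/4}$. If $k\ge\sqrt2A$, use $\mathcal F_\eta$ with $\eta=(A/k)^4$. For the finitely many smaller $k\ge2$, use $\{z,z^2\}$, which has $\gamma\le1$ by Proposition 7. Neither choice depends on $\epsilon$. □

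### Proof of Proposition 7

*Upper bound.* Let $\eta=1/(k-1)$. Given $\theta$ and $t$, put $A=(k-1)/\theta$. Let $g$ be the polynomial of degree $k$ with $g(t)=0$ and
$$g'(z)=\left(\frac{z+A}{t+A}\right)^{k-1}.$$
Then $(\ln g')'(z)=1/(1/\theta+\eta z)\in[\theta',\theta]$, and Proposition 2(a) applies.

*Lower bound.* This argument holds for all $k\ge1$. Let $t=1/\cosh^2(1)$, so that $2/t-1=\cosh2$. Take the nodes $z_j=t(1+\cos(j\pi/k))/2$ for $j=0,\dots,k$. Lagrange interpolation gives
$$f(1)=\sum_{j=0}^k(-1)^j\lambda_jf(z_j)$$
for all polynomials $f$ of degree at most $k$, with coefficients $\lambda_j>0$. Apply this to the Chebyshev polynomial of degree $k$ in the variable $2z/t-1$. It equals $(-1)^j$ at $z_j$, so $\sum_j\lambda_j=\cosh(2k)$. The measures
$$\nu^+=\delta_1+\sum_{j\text{ odd}}\lambda_j\delta_{z_j},\qquad\nu^-=\sum_{j\text{ even}}\lambda_j\delta_{z_j}$$
agree on polynomials of degree at most $k$. Each has mass $(1+\cosh 2k)/2<e^{2k}$. For $\theta_1=2k/(1-t)$ and any $\theta_2>\theta_1$,
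$$\int u_{\theta_1}(z-t)\,d\nu^+\ge\frac{e^{2k}-\nu^+([0,1])}{\theta_1}>0\ge\int u_{\theta_2}(z-t)\,d\nu^- .$$
Apply Proposition 2(b) and let $\theta_2\to\infty$. This gives $\gamma\ge\tanh^2(1)/(2k)>0.29/k$.

*Piecewise polynomials.* The map $z\mapsto a+lz$ preserves the equality of the first $d_j$ moments, and it multiplies horizontal distances in (1) by $l$. Let $l_j$ be the length of the $j$th interval. Placing the example for degree $d_j$ inside this interval and letting $l\uparrow l_j$ gives $\gamma(\mathcal F)\ge0.29\,l_j/d_j$. Finally, $\max_jl_j/d_j\ge1/\sum_jd_j$. □

### Proof of Proposition 8

*Lower bound.* Let $\lambda_1,\dots,\lambda_N$ be the complex characteristic roots of the differential equation, listed with multiplicity. Then $N\le k+1$. Put
$$B=\ln(10N),\qquad T=16BN\ln(1+2N).$$
Let $E$ be the set of $\theta\in[T,2T]$ at distance at least $T/(4N)$ from every $\operatorname{Re}\lambda_j$. Its measure is between $T/2$ and $T$. For each $j$,
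$$\int_E\frac{d\theta}{|\operatorname{Re}\lambda_j-\theta|}\le2\int_{T/(4N)}^{T/(4N)+T/2}\frac{dr}r=2\ln(1+2N).$$
By averaging, some $\theta\in E$ has $\sum_j|\operatorname{Re}\lambda_j-\theta|^{-1}\le1/(4B)$. Put $s_j=B/(\operatorname{Re}\lambda_j-\theta)$, so that $\sum_j|s_j|\le1/4$. Define the convolution
$$\nu=\delta_{3/4}*\bigl(\delta_0-e^{-\lambda_1s_1}\delta_{s_1}\bigr)*\cdots*\bigl(\delta_0-e^{-\lambda_Ns_N}\delta_{s_N}\bigr).$$
It is supported on $[1/2,1]$. It is real, because conjugate roots have the same $s_j$. Its transform
$$\int e^{\lambda z}d\nu=e^{3\lambda/4}\prod_{j=1}^N\bigl(1-e^{(\lambda-\lambda_j)s_j}\bigr)$$
vanishes at each root to at least its multiplicity. So $\nu$ annihilates $V(\mathcal F)$, including the constants.

We have $|e^{(\theta-\lambda_j)s_j}|=e^{-B}=1/(10N)$ for each $j$. Expanding the convolution gives
$$\int e^{\theta z}\,d|\nu-\delta_{3/4}|\le e^{3\theta/4}\Bigl(\bigl(1+\tfrac1{10N}\bigr)^N-1\Bigr)<\tfrac16e^{3\theta/4}.$$
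Hence $\int e^{\theta z}d\nu^-<\frac16e^{3\theta/4}$ and $\int e^{\theta z}d\nu^+>\frac56e^{3\theta/4}$. Proposition 2(c) gives
$$\gamma(\mathcal F)\ge\frac1{2T(2T+1)}=\Omega(k^{-2}\ln^{-4}k).$$

*Upper bound.* Let $\eta\le1/4$. Take the functions in Step 1 of the construction. Add $e^{\lambda z}$ for the grid values $\lambda=(1+\sqrt\eta)^j\le2/\eta$, $j\ge0$. The family has $O(\eta^{-1/2}\ln(1/\eta))$ members.

Cases 1 and 2 in the proof of Proposition 6 use only Step 1, so we may assume that $4<\theta<1/\eta$. Put $\sigma=(\theta+\theta')/2$. Choose consecutive grid values $\lambda\le\sigma\le\lambda+h$, so that $h=\lambda\sqrt\eta\le\theta\sqrt\eta$. With $p=(\sigma-\lambda)/h$, let
$$g(z)=(1-p)\,u_\lambda(z-t)+p\,u_{\lambda+h}(z-t).$$
Then $g(t)=0$, $g'(t)=1$, $g'>0$ and $(\ln g')'(t)=\sigma$. At every point, $(\ln g')''$ is the variance of a distribution on $\{\lambda,\lambda+h\}$, so it lies in $[0,h^2/4]$. By (7),
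$$|(\ln g')'-\sigma|\le\eta\theta^2/4\le(\theta-\theta')/2\qquad\text{on }[0,1].$$
Proposition 2(a) gives $\gamma\le\eta$.

Finally, choose $\eta=Ak^{-2}\ln^2k$ with a sufficiently large constant $A$, so that the family has at most $k$ members. For the finitely many $k$ with $\eta>1/4$, use $\{z,z^2\}$ instead. □
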